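\documentclass[DIV=14,letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A short convergence proof for block preconditioned MINRES and GMRES
in regularized linear poroelasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.}
Huang and Wang estimated the residuals of block preconditioned MINRES and GMRES for a regularized
weak Galerkin discretization of nearly incompressible poroelasticity with Dirichlet boundary
conditions. A simpler, self-contained proof is given here. The constant pressure is an exact
eigenvector of the regularization term, so no perturbation argument is needed, and one
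Cauchy--Schwarz estimate yields the spectral bounds for both methods.
For quasi-uniform meshes, exact block solves, and fixed positive shear modulus, storage capacity,
Biot--Willis constant, and regularization constant, the convergence factors and asymptotic error
constants are uniform in the mesh size, locking parameter, permeability, and time step.
Two constants are adjusted because the original derivation does not support them: one eigenvalue
is kept at its exact value, and the original GMRES prefactor is obtained in a weighted norm, with
a different prefactor for the Euclidean norm. The unadjusted inequalities are shown to hold
from a fixed iteration onward.

\vspace{5pt}

\noindent
\textbf{Keywords:}
Poroelasticity, Inherent regularization, Block preconditioning, Weak Galerkin, MINRES, GMRES.

\vspace{5pt}

\noindent
\textbf{Mathematics Subject Classification (2020):}
65F08, 65F10, 65N30, 74F10

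%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

We are concerned with the convergence of preconditioned Krylov methods for the Biot model
\begin{equation}
\begin{cases}
-\nabla\cdot\big(2\mu\,\varepsilon(\V{u})+\lambda(\nabla\cdot\V{u})\V{I}\big)+\alpha\nabla p=\V{f},\\
\partial_t(\alpha\nabla\cdot\V{u}+c_0p)-\nabla\cdot(\kappa\nabla p)=g,
\end{cases}
\qquad\text{in }\Omega\times(0,T],
\label{biot}
\end{equation}
where $\Omega\subset\mathbb{R}^d$ $(d\ge1)$ is a bounded, connected Lipschitz polytope.
The displacement $\V{u}$ and the pressure $p$ satisfy Dirichlet conditions on all of $\partial\Omega$,
and $\varepsilon(\V{u})$ is the symmetric gradient. The Lam\'e constants satisfy $\lambda\ge0$ and
$\mu>0$. The Biot--Willis constant $\alpha$, the storage capacity $c_0$, and the permeability
$\kappa$ are positive constants. In the locking regime, $\epsilon=\mu/(\lambda+\mu)$ is small and
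the discrete systems are nearly singular.

Preconditioners for \eqref{biot} have been studied by many authors. For example, Lee et al.\
\cite{LMW} used operator preconditioning and a total pressure variable, while Adler et al.\
\cite{Adler} and Wei and Zhao \cite{WZ} proved norm and field-of-values estimates for stabilized
schemes. For the lowest-order weak Galerkin (WG) scheme \cite{WY,WWTL}, Huang and Wang
\cite{HWprimal} found that block Schur complement preconditioning leaves one small eigenvalue.
In \cite{HW} they removed it with a rank-one term that does not change the solution; related terms
for Stokes flow appear in \cite{GP,HWreg}. The main results of \cite{HW}, Theorems~4.1 and~4.2
there, are residual bounds for MINRES and GMRES applied to the regularized system.

Their proof adapts a perturbation lemma from \cite{HWreg}, reduces two eigenvalue problems to two
quadratic equations, estimates the coefficients and roots of each, and imports a GMRES lemma from
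\cite{HWstokes}. The extension to Bernardi--Raugel elements \cite{HWBR} relies on the same
eigenvalue arguments, and we know of no other proof.

The purpose of this work is to replace this chain with a single inequality, Lemma~\ref{lem:key}.
It concerns the Schur complement with its elastic part multiplied by a parameter $\delta$.
The value $\delta=1$ gives the GMRES bound, and $\delta=1/(1+s)$ locates a negative eigenvalue
$-s$ of the MINRES matrix. The lemma follows from an exact eigenvector and the Cauchy--Schwarz
inequality. The $\mathcal{O}(N\rho^2)$ remainders of \cite{HW} do not arise, and $\epsilon$ need
not be small.

It should be pointed out that our statements differ from the printed ones in two respects.
First, \cite{HW} replaces the number $\sigma$ in \eqref{sigma} by $C\gamma^2$, which equals $\sigma$
only when all elements have the same volume. We keep $\sigma$. Second, the GMRES proof in \cite{HW}
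treats a nonnormal matrix as normal. We obtain the printed prefactor in a norm in which this step
is valid, and we prove a Euclidean bound with the same convergence factor and another uniform
prefactor. Section~\ref{sec:compare} gives examples for both points. It also shows that, on
quasi-uniform meshes with $C,\mu,\alpha,c_0$ fixed, the printed inequalities hold after a fixed
number of iterations.

The tools we use are known. Separating the mean of the pressure is standard for Dirichlet problems
\cite{LMW}, and the strengthened Cauchy--Schwarz inequality is classical in multilevel methods
\cite{EV}. Elimination and inertia arguments for saddle point spectra can be found in \cite{SW,AN}.
The GMRES polynomial $(1-z)\phi(z)$ is taken from \cite{SSR,HWstokes}, and the polynomials for two
intervals and for outlying eigenvalues are textbook devices \cite{Greenbaum}.
The system, the preconditioners, and the form of the bounds are due to \cite{HW}.

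Section~\ref{sec:wg} recalls the discretization. Section~\ref{sec:reg} describes the regularized
system and proves the key inequality. The residual bounds are derived in Section~\ref{sec:conv},
and Section~\ref{sec:concl} contains the conclusions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Weak Galerkin discretization}
\label{sec:wg}

In this section we define the matrices and prove the standard properties that we need.
We write $\|\cdot\|$ for the Euclidean norm and $\|\V{x}\|_W^2=\V{x}^TW\V{x}$.
Inequalities between symmetric matrices refer to their quadratic forms.

Let $\mathcal{T}_h$ be a conforming simplicial mesh of $\Omega$ with $N$ elements and mesh size $h$.
A weak function $v=\{v^\circ,v^\partial\}$ has one constant value on each element and one on each
facet, with $v^\partial=0$ on $\partial\Omega$. Its weak gradient on an element $K$ belongs to
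$RT_0(K)=(P_0(K))^d+\V{x}P_0(K)$ and is defined by
\begin{equation}
(\nabla_wv,\boldsymbol\psi)_K
=(v^\partial,\boldsymbol\psi\cdot\V{n})_{\partial K}-(v^\circ,\nabla\cdot\boldsymbol\psi)_K,
\qquad\forall\boldsymbol\psi\in RT_0(K).
\label{wgrad}
\end{equation}
For vector-valued weak functions $\V{u},\V{v}$ and a piecewise constant function $q$ with values
$\V{q}=(q_K)$, let
\[
\V{v}^TA\V{u}=\sum_K(\nabla_w\V{u},\nabla_w\V{v})_K,\qquad
\V{q}^TB\V{u}=\sum_Kq_K(\V{u}^\partial\cdot\V{n},1)_{\partial K},\qquad
M=\operatorname{diag}(|K|).
\]
These are the matrices $A_1$, $B^\circ$, and $M_p^\circ$ of \cite{HW}. The matrix $A$ is positive
definite, since $\nabla_wv=0$ on $K$ forces $v^\partial=v^\circ$ on $\partial K$.
An implicit Euler step of length $\Delta t$, followed by elimination of the facet pressures,
gives the pressure block $\tilde D=c_0M+\kappa\Delta t\,\tilde A_p$. Here $\tilde A_p$ is the
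Schur complement of the scalar WG stiffness matrix onto the element unknowns.
We use only that $\tilde D\ge c_0M$. Set
\[
G=BA^{-1}B^T,\qquad \V{1}=N^{-1/2}(1,\dots,1)^T .
\]

\begin{lem}
\label{lem:G}
There hold $G\V{1}=0$ and $G\le dM$. Moreover, there is a constant $\beta\in(0,1]$, independent
of the mesh, such that $\|\V{q}\|_G\ge\beta\|\V{q}\|_M$ whenever $\V{1}^TM\V{q}=0$.
\end{lem}

\begin{proof}
Notice that $\|\V{q}\|_G=\max_{\V{u}\ne0}\V{q}^TB\V{u}/\|\V{u}\|_A$.
The contributions of interior facets to $\V{1}^TB\V{u}$ cancel, so $G\V{1}=0$.
Constant test functions in \eqref{wgrad} give
$\V{q}^TB\V{u}=(q,\operatorname{tr}\nabla_w\V{u})\le\sqrt d\,\|\V{q}\|_M\|\V{u}\|_A$, so $G\le dM$.

The inf-sup theorem for the divergence \cite[Chapter~I]{GR} provides $\beta\in(0,1]$ such that
$\sup_{\V{v}}(\nabla\cdot\V{v},q)/\|\nabla\V{v}\|_{L^2}\ge\beta\|q\|_{L^2}$ for all
$q\in L^2(\Omega)$ of mean zero, where $\V{v}$ ranges over $(H_0^1(\Omega))^d\setminus\{0\}$.
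Let $\V{u}$ consist of the element and facet means of such a $\V{v}$.
Then $\V{q}^TB\V{u}=(\nabla\cdot\V{v},q)$ for piecewise constant $q$.
By \eqref{wgrad}, $\nabla_w\V{u}$ is an $L^2$ projection of $\nabla\V{v}$, so
$\|\V{u}\|_A\le\|\nabla\V{v}\|_{L^2}$. The last claim follows.
\end{proof}

In what follows, $\beta\le1$ can be any constant for which the lemma holds, such as the discrete
inf-sup constant used in \cite{HW}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The regularized system and its Schur complement}
\label{sec:reg}

In this section we recall the system of \cite{HW} and prove the inequality on which both residual
bounds rest. For a constant $C>0$, let
\[
\rho=C\lmin(M),\qquad \V{w}=\frac{M\V{1}}{\|M\V{1}\|},\qquad
R=\epsilon M+\rho\V{w}\V{w}^T,\qquad E=\frac{\mu}{\alpha^2}\tilde D,\qquad H=E+R .
\]
The regularized three-field matrix and its two preconditioners are
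\[
\mathcal{A}=\begin{bmatrix}A&0&-B^T\\0&-H&-R\\-B&-R&-R\end{bmatrix},\qquad
\mathcal{P}_d=\begin{bmatrix}A&0&0\\0&H&0\\0&0&M\end{bmatrix},\qquad
\mathcal{P}_t=\begin{bmatrix}A&0&0\\0&-H&0\\-B&0&-M\end{bmatrix}.
\]
They are denoted by $\tilde{\mathcal{A}}_3$, $\tilde{\mathcal{P}}_d$, and $\tilde{\mathcal{P}}_t$
in \cite{HW}. We write vectors as $(\V{u},\V{y})$ with $\V{y}=(\V{p},\V{q})$ and define
\[
S_\delta=\begin{bmatrix}H&R\\R&R+\delta G\end{bmatrix},\qquad
\hat S=\begin{bmatrix}H&0\\0&M\end{bmatrix},\qquad X=\hat S^{-1}S_1 .
\]
Thus $S_1$ is the Schur complement and $\hat S$ is its approximation. Notice that $S_0\ge0$,
because $\V{y}^TS_0\V{y}=\|\V{p}\|_E^2+\|\V{p}+\V{q}\|_R^2$.

Let $\gamma=\V{w}^T\V{1}$. Since $\gamma\|M\V{1}\|=\V{1}^TM\V{1}=|\Omega|/N$, we have the exact relation
\begin{equation}
\rho\V{w}\V{w}^T\V{1}=\sigma M\V{1},\qquad
\sigma=\frac{\gamma^2N}{|\Omega|}\,\rho=\frac{\rho\,|\Omega|}{\sum_K|K|^2}\le C .
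\label{sigma}
\end{equation}
The remaining constants are
\[
C_1=\min\{\sigma,\beta^2\},\qquad C_2=d+C,\qquad
\theta=\frac{\lmin(E)}{\rho+\epsilon\lmax(M)+\lmin(E)},\qquad
m=\frac{\theta\,C_1}{1+C_1}\le\frac12 .
\]

\begin{lem}
\label{lem:key}
For $0<\delta\le1$, there holds
\[
\delta m\,\hat S\le S_\delta\le\big(1+\epsilon+\max\{\sigma,\delta d\}\big)\hat S .
\]
\end{lem}

\begin{proof}
Split $\V{q}=\bar{\V{q}}+\V{q}_0$, where $\bar{\V{q}}$ is a multiple of $\V{1}$ and
$\V{1}^TM\V{q}_0=0$. By \eqref{sigma} and $G\V{1}=0$,
\begin{equation}
\eta^2:=\|\V{q}\|_{R+\delta G}^2
=\epsilon\|\V{q}\|_M^2+\sigma\|\bar{\V{q}}\|_M^2+\delta\|\V{q}_0\|_G^2 .
\label{split}
\end{equation}
Lemma~\ref{lem:G} therefore gives
\begin{equation}
\delta C_1\|\V{q}\|_M^2\le\eta^2\le\big(\epsilon+\max\{\sigma,\delta d\}\big)\|\V{q}\|_M^2 .
\label{eta}
\end{equation}
Let $\xi=\|\V{p}\|_H$. The definition of $\theta$ implies $\theta R\le(1-\theta)E$, that is,
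$R\le(1-\theta)H$. Hence
$|\V{p}^TR\V{q}|\le\|\V{p}\|_R\|\V{q}\|_R\le\sqrt{1-\theta}\,\xi\eta$.
Inserting this in $\V{y}^TS_\delta\V{y}=\xi^2+2\V{p}^TR\V{q}+\eta^2$ and completing the square in
either variable, we get
\[
\theta\max\{\xi^2,\eta^2\}\le\V{y}^TS_\delta\V{y}\le(\xi+\eta)^2 .
\]
Finally, \eqref{eta} shows that $\|\V{y}\|_{\hat S}^2=\xi^2+\|\V{q}\|_M^2$ satisfies
\[
\|\V{y}\|_{\hat S}^2\le\frac{1+C_1}{\delta C_1}\max\{\xi^2,\eta^2\},\qquad
(\xi+\eta)^2\le\big(1+\epsilon+\max\{\sigma,\delta d\}\big)\|\V{y}\|_{\hat S}^2 . \qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence of MINRES and GMRES}
\label{sec:conv}

In this section we derive the residual bounds. The preconditioners are applied exactly, GMRES is
not restarted, and $\V{r}_k$ is the preconditioned residual at step $k$.
Each method minimizes a norm of $\V{r}_k=\phi(\mathcal{P}^{-1}\mathcal{A})\V{r}_0$ over polynomials
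$\phi$ of degree at most $k$ with $\phi(0)=1$, where $\mathcal{P}$ is its preconditioner.
For MINRES this norm is $\|\cdot\|_{\mathcal{P}_d}$, as in the result of \cite{ESW} used in \cite{HW}.
We also use the Chebyshev estimate \cite[Section~3.1]{Greenbaum}: for $0<x<y$ and $j\ge0$, there
is a polynomial $\phi$ of degree at most $j$ such that
\begin{equation}
\phi(0)=1,\qquad \max_{[x,y]}|\phi|\le2\,\tau(x,y)^j,\qquad
\tau(x,y)=\frac{\sqrt y-\sqrt x}{\sqrt y+\sqrt x}.
\label{cheb}
\end{equation}

\subsection{Convergence analysis}

Let $a_0$, $a_1$, and $b$ be the positive solutions of
\[
a_0(a_0-1)=d,\qquad a_1(a_1-1)=1+C_2,\qquad b(b+1)=m .
\]

\begin{lem}
\label{lem:spec}
The eigenvalues of $\mathcal{P}_d^{-1}\mathcal{A}$ lie in
$[-\epsilon-\max\{1+\sigma,a_0\},\,-b]\cup[1,a_0]$.
\end{lem}

\begin{proof}
The eigenvalues are real. For real $z\ne1$, block elimination gives the congruence
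\begin{equation}
\mathcal{A}-z\mathcal{P}_d\ \cong\
\begin{bmatrix}(1-z)A&0\\0&-(S_\delta+z\hat S)\end{bmatrix},\qquad \delta=\frac1{1-z}.
\label{congr}
\end{equation}
If $z\ne1$ is an eigenvalue, we thus have $-z=\V{y}^TS_\delta\V{y}$ for some $\V{y}$ with
$\|\V{y}\|_{\hat S}=1$.
For $z>1$, the bounds $S_0\ge0$ and $G\le dM$ give $z\le d/(z-1)$, so $z\le a_0$.
The case $0\le z<1$ is impossible, since then $S_\delta\ge S_1>0$.
For $z=-s<0$, Lemma~\ref{lem:key} gives
\[
\frac{m}{1+s}\le s\le1+\epsilon+\max\Big\{\sigma,\frac{d}{1+s}\Big\}.
\]
The first inequality means $s\ge b$. The second gives $s\le\epsilon+\max\{1+\sigma,a_0\}$,
because $d/(1+s)<a_0-1$ when $s>a_0$.
\end{proof}

\begin{thm}
\label{thm:minres}
Let $\rho=C\lmin(M)$ with $C>0$, and set
\[
a=a_1+\epsilon=\tfrac12\big(\sqrt{4(1+C_2)+1}+1\big)+\epsilon,\qquad
b=\tfrac12\big(\sqrt{4m+1}-1\big).
\]
The residual of MINRES with the preconditioner $\mathcal{P}_d$ satisfies
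\begin{equation}
\|\V{r}_{2k}\|_{\mathcal{P}_d}\le2\Big(\frac{a-b}{a+b}\Big)^k\|\V{r}_0\|_{\mathcal{P}_d},
\qquad k\ge0 .
\label{minres}
\end{equation}
\end{thm}

\begin{proof}
Suppose that $C\le\sqrt{1+d}$, which includes all values used in \cite{HW}.
Then $(1+\sigma)\sigma\le C^2+C\le1+C_2$, so $1+\sigma\le a_1$. Also $a_0\le a_1$.
By Lemma~\ref{lem:spec}, every eigenvalue $z$ satisfies $b^2\le z^2\le a^2$.
Since $\mathcal{P}_d^{-1}\mathcal{A}$ is self-adjoint in the $\mathcal{P}_d$ inner product,
\eqref{minres} follows by taking $\phi(z^2)$, with $\phi$ from \eqref{cheb} for $[b^2,a^2]$.
Larger values of $C$ are treated in Section~\ref{sec:large}.
\end{proof}

For GMRES, define
\[
\ell=\epsilon+\max\{\sigma,d\}\le C_2+\epsilon,\qquad
\omega=\sqrt{\frac{d\,\lmax(M)}{\lmin(A)}},\qquad
\chi=\frac{\lmax(M)}{\lmin(\hat S)}\ge1,
\]
and the weighted norm
$\|(\V{u},\V{y})\|_*^2=\|\V{u}\|^2+\|\V{y}\|_{\hat S}^2/\lmax(M)$.

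\begin{thm}
\label{thm:gmres}
Let $\rho=C\lmin(M)$ with $C>0$, and let $k\ge1$. With the preconditioner $\mathcal{P}_t$,
the residuals of GMRES in the norm $\|\cdot\|_*$ and of GMRES in the Euclidean norm satisfy,
respectively,
\begin{align}
\|\V{r}_k\|_*&\le2(\ell+\omega)\,\tau(m,1+\ell)^{k-1}\|\V{r}_0\|_*,
\label{gmres-w}\\
\|\V{r}_k\|&\le12\,\ell\chi(\ell+\omega)\,\tau(m,1+\ell)^{k-1}\|\V{r}_0\| .
\label{gmres-e}
\end{align}
\end{thm}

\begin{proof}
Let $F=A^{-1}[\,0\ \ B^T\,]$ and $\V{r}_0=(\V{u},\V{y})$. For any polynomial $\phi$,
block multiplication gives
\[
\mathcal{X}:=\mathcal{P}_t^{-1}\mathcal{A}=\begin{bmatrix}I&-F\\0&X\end{bmatrix},\qquad
(I-\mathcal{X})\phi(\mathcal{X})\V{r}_0=\begin{bmatrix}F\V{v}\\(I-X)\V{v}\end{bmatrix},\qquad
\V{v}=\phi(X)\V{y}.
\]
The matrix $X$ is self-adjoint in the $\hat S$ inner product, and Lemma~\ref{lem:key} places its
eigenvalues in $[m,1+\ell]$. Let $|\phi|_X$ be the maximum of $|\phi|$ over these eigenvalues.
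Using $\ell\ge1$ and $G\le dM$, we have
\[
\|\V{v}\|_{\hat S}\le|\phi|_X\|\V{y}\|_{\hat S},\qquad
\|(I-X)\V{v}\|_{\hat S}\le\ell\|\V{v}\|_{\hat S},\qquad
\|F\V{v}\|_A\le\sqrt d\,\|\V{v}\|_{\hat S}.
\]
Consequently,
\begin{equation}
\|(I-\mathcal{X})\phi(\mathcal{X})\V{r}_0\|_*
\le(\ell+\omega)\,|\phi|_X\,\lmax(M)^{-1/2}\|\V{y}\|_{\hat S},
\label{poly-w}
\end{equation}
and \eqref{cheb} with $j=k-1$ yields \eqref{gmres-w}.

For the Euclidean norm, we apply \eqref{poly-w} to $(I-\mathcal{X})\V{r}_0$, whose lower block is
$\hat S^{-1}(\hat S-S_1)\V{y}$. The possibly large block $E$ cancels in
\[
\hat S-S_1=\begin{bmatrix}0&-R\\-R&M-R-G\end{bmatrix},
\]
and $\|\hat S-S_1\|\le2\ell\lmax(M)$ because $0\le R\le R+G\le\ell M$ by \eqref{eta}.
The $\hat S$-norm of that lower block is therefore at most $2\ell\sqrt{\chi\lmax(M)}\,\|\V{y}\|$.
Since $\|\cdot\|\le\sqrt\chi\,\|\cdot\|_*$, we obtain
\begin{equation}
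\|(I-\mathcal{X})^2\phi(\mathcal{X})\V{r}_0\|\le2\ell\chi(\ell+\omega)\,|\phi|_X\|\V{r}_0\| .
\label{poly-e}
\end{equation}
For $k\ge2$, \eqref{gmres-e} follows from \eqref{cheb} with $j=k-2$ and
$\tau(m,1+\ell)\ge\tau(\frac12,2)=\frac13$. For $k=1$ it is trivial.
\end{proof}

The constants in both theorems are uniform in $h$, $\lambda$, and $\kappa\Delta t$ when the meshes
form a quasi-uniform family and $C,\mu,\alpha,c_0$ are fixed. Indeed, $\nu=\lmax(M)/\lmin(M)$ is then
bounded. With $c_*=\mu c_0/\alpha^2$, the inequalities $E\ge c_*M$ and $\epsilon\le1$ give
\[
\frac C\nu\le\sigma\le C,\qquad \theta\ge\frac{c_*}{C+\nu+c_*},\qquad
\chi\le\frac{\nu}{\min\{1,c_*\}} .
\]
Moreover, $\omega$ is bounded because $\lmin(A)$ is at least a constant times $h^d$.
To see this, recall that each piecewise constant $v^\circ$ is the divergence of an
$H(\mathrm{div})$-conforming $RT_0$ field of $L^2$ norm at most $c\|v^\circ\|_{L^2}$ \cite{BBF}.
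Testing \eqref{wgrad} with this field gives $\|v^\circ\|_{L^2}\le c\|\nabla_wv\|_{L^2}$.
Testing with the basis function of a facet $e$ of $K$ gives
$|K|\,|v^\partial_e-v^\circ_K|^2\le ch^2\|\nabla_wv\|_{L^2(K)}^2$.
These two estimates bound $h^d$ times the sum of the squared values of $v$ by
$c\|\nabla_wv\|_{L^2}^2$.

\subsection{Large regularization constants}
\label{sec:large}

The Rayleigh quotient of the pair $(\mathcal{A},\mathcal{P}_d)$ at $(0,0,\V{1})$ is
$-\epsilon-\sigma$, whereas $a$ grows only like $\sqrt C$. For large $C$ the spectrum is thus not
contained in $[-a,a]$, contrary to \cite[Lemma~4.1]{HW}. The bound \eqref{minres} survives because
only one eigenvalue can escape. Let $m_0=\theta\beta^2/(1+\beta^2)$, and let $b_0>0$ solve
$b_0(b_0+1)=m_0$.

\begin{lem}
\label{lem:outlier}
Counted with multiplicity, $\mathcal{P}_d^{-1}\mathcal{A}$ has at most one eigenvalue below
$-a_0-\epsilon$ and at most one in $(-b_0,0)$, and $X$ has at most one eigenvalue below $m_0$.
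\end{lem}

\begin{proof}
On the hyperplane $\V{1}^TM\V{q}=0$, the term with $\sigma$ is absent from \eqref{split}.
There the proof of Lemma~\ref{lem:key} gives
$\delta m_0\hat S\le S_\delta\le(1+\epsilon+\delta d)\hat S$, and the claim for $X$ follows from the
Courant--Fischer theorem.
Let $s\ge0$ and $\delta=1/(1+s)$. By \eqref{congr} and Sylvester's law of inertia, the number $n(s)$
of eigenvalues of $\mathcal{P}_d^{-1}\mathcal{A}$ below $-s$ equals the number of positive
eigenvalues of $S_\delta-s\hat S$. On the hyperplane, this matrix is negative semidefinite for
$s=a_0+\epsilon$ and positive definite for $s<b_0$.
Hence $n(a_0+\epsilon)\le1$, and $n(s)\ge2N-1=n(0)-1$ for $s<b_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minres} for $C>\sqrt{1+d}$]
Now $a_1>1+\sqrt{1+d}>a_0+\frac12$, while $b\le(\sqrt3-1)/2<0.37$. Thus $a/b>6$, and the
constant in \eqref{minres} is at least $2(5/7)^2>1$ for $k\le2$. So let $k\ge3$.

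Let $z_*$ be an eigenvalue of largest modulus. By Lemmas~\ref{lem:spec} and~\ref{lem:outlier},
the others lie in $[-a_0-\epsilon,-b]\cup[1,a_0]$. The map $z\mapsto z(z-1+b)$ sends this set into
$[b,a^2]$, since $(a_0+\epsilon)(a_0+\epsilon+1)\le(a_0+\epsilon+\frac12)^2\le a^2$.
With $\phi$ from \eqref{cheb} for $[b,a^2]$ and $j=k-1$, the polynomial
$(1-z^2/z_*^2)\,\phi(z(z-1+b))$ is bounded on the spectrum by
\[
2\Big(\frac{a-\sqrt b}{a+\sqrt b}\Big)^{k-1}
\le2\Big(\frac{a-b}{a+b}\Big)^{\frac32(k-1)}
\le2\Big(\frac{a-b}{a+b}\Big)^{k}.
\]
The first inequality holds because $\sqrt b\ge\frac32b$ and because $\log\frac{a+x}{a-x}$ is convex
on $[0,a)$ and vanishes at $x=0$.
\end{proof}

\subsection{Comparison with the original estimates}
\label{sec:compare}

This subsection is not needed for the proofs above.
Theorem~4.1 of \cite{HW} has the form \eqref{minres}, since its endpoints are
$a_1=d_1=a+\mathcal{O}(\epsilon)$ and $b_1=c_1=b+\mathcal{O}(\epsilon)$.
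Theorem~4.2 of \cite{HW} has the prefactor $2(2+C_2+\epsilon+\omega)$ and the convergence factor
$\tau(m,1+C_2)+\mathcal{O}(\epsilon)+\mathcal{O}(N\rho^2)$. The bound \eqref{gmres-w} is sharper,
because $\ell\le C_2+\epsilon$ and $\tau(m,1+C_2+\epsilon)\le\tau(m,1+C_2)+\epsilon$.
The two adjustments announced in the introduction are as follows.

\emph{The constant $C_1$.}
The proof of \cite[Lemma~3.1]{HW} arrives at $\sigma=\gamma^2N\rho/|\Omega|$, notes that
$\sigma\sim C\gamma^2$, and then puts $C\gamma^2$ into $C_1$. By \eqref{sigma}, however,
$\epsilon+\sigma$ is exactly an eigenvalue of $M^{-1}(R+G)$. If half of the elements have three times
the volume of the others, then $\sigma=C\gamma^2/2$ for every $h$. The lower bound in that lemma
then fails for $C\le\beta^2$ and small $h$, unless $C\gamma^2$ is read as $\sigma$.

\emph{The GMRES norm.}
The proof of \cite[Theorem~4.2]{HW} uses $\|\phi(X)\|=|\phi|_X$ and $\|X\|\le1+C_2+\epsilon$.
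Both hold in the $\hat S$-norm, but not in general in the Euclidean norm.
For example, if $d=1$, then Lemma~\ref{lem:G} holds with $\beta=1$, and the lower right block of $X$
is $(1+\epsilon)I+(\sigma-1)\Pi$, where $\Pi=\V{1}\V{w}^T/\gamma$.
For $C\le\frac12$ this gives $\|X\|\ge1/(2\gamma)-1-\epsilon$.
If elements of two sizes in the ratio $r$ each cover half of $\Omega$, then $\gamma^2=4r/(1+r)^2$,
so $\|X\|$ is arbitrarily large for large fixed $r$.

The printed constants can nevertheless be recovered after a fixed number of steps.

\begin{pro}
\label{pro:printed}
Let the meshes form a quasi-uniform family, and fix $C,\mu,\alpha,c_0>0$.
Let $m'$ and $b'$ be defined as $m$ and $b$, but with $C_1=\min\{C\gamma^2,\beta^2\}$.
There is a $k_0$, independent of $h$, $\lambda$, and $\kappa\Delta t$, such that for $k\ge k_0$
the bound \eqref{minres} holds with $b'$ in place of $b$, and GMRES in the Euclidean norm satisfies
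\[
\|\V{r}_k\|\le2(2+C_2+\epsilon+\omega)\,\tau(m',1+C_2+\epsilon)^{k-1}\|\V{r}_0\| .
\]
\end{pro}

\begin{proof}
By Lemmas~\ref{lem:key}, \ref{lem:spec}, and~\ref{lem:outlier}, all but at most two eigenvalues of
$\mathcal{P}_d^{-1}\mathcal{A}$ have modulus in $[b_0,a_0+\epsilon]$, and all but at most one
eigenvalue of $X$ lie in $[m_0,1+\ell]$.
For each exceptional eigenvalue $z_*$, multiply the Chebyshev polynomial by $1-z^2/z_*^2$ in the
case of MINRES, and by $1-z/z_*$ in \eqref{poly-e}.
These multipliers are uniformly bounded on the spectra by Lemmas~\ref{lem:key} and~\ref{lem:spec}.
The relative residuals at steps $2k$ and $k$, respectively, are therefore at most
\[
c\,\tau\big(b_0^2,(a_0+\epsilon)^2\big)^k\qquad\text{and}\qquad c\,\tau(m_0,1+\ell)^k .
\]
The constant $c$ is uniform; it absorbs the lost steps because both values of $\tau$ are at
least $\frac13$.
We have $b'\le b_0$, $m'\le m_0$, $a-(a_0+\epsilon)=a_1-a_0>0$, and
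$C_2+\epsilon-\ell\ge\min\{C,d\}$. Moreover, $m_0$ is bounded away from zero and $\epsilon\le1$.
Hence the ratio of each of these two convergence factors to the claimed one is bounded by a
constant less than $1$, and $k_0$ can be chosen uniformly.
\end{proof}

We do not prove the printed inequalities, with $C\gamma^2$ and the Euclidean GMRES norm, for
$k<k_0$. The examples above show that the argument of \cite{HW} does not prove them either,
although they are not counterexamples to the residual inequalities themselves.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
\label{sec:concl}

We have derived the MINRES and GMRES bounds for the regularized WG poroelasticity system from one
inequality for the matrices $S_\delta$. With the two adjustments described in
Section~\ref{sec:compare}, the bounds hold at every step, for every $C>0$, and without remainder
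terms. On quasi-uniform meshes with $C,\mu,\alpha,c_0$ fixed, they are uniform in $h$, $\lambda$, and
$\kappa\Delta t$, and this includes GMRES in the Euclidean norm.

Theorems~\ref{thm:minres} and~\ref{thm:gmres} use the discretization only through
Lemma~\ref{lem:G} and the positive definiteness of $A$ and $\tilde D$. In particular, they remain
valid for a spatially varying permeability $\kappa>0$, for which $\tilde D\ge c_0M$ still holds.
Inexact block solves and restarted GMRES are not covered.

\end{document}
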